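\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Elementary Approach to Query-Driven Partition Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Fotakis, Kalavas and Psarros states that $O(n(D+\log(1/\delta)))$ sampled queries suffice to build, with probability $1-\delta$, a partition tree on $n$ points whose expected visiting number is within a factor $O(\log n)$ of optimal. Here $D$ is the dual VC dimension. Their proof combines minimum spanning trees with a uniform convergence theorem for VC classes, and it yields the bound with $D\log n$ in place of $D$. We give an elementary proof of the theorem as stated, with no dependence on $D$. First, a short charging argument shows that a balanced tree over the nearest-neighbor order of the points needs only $O(n\log(n/\delta))$ queries. This already improves on the bound proved earlier. Second, the chain rule for entropy removes the remaining logarithm, and gives $O(n\log(2/\delta))$ queries for every $\delta$.
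\end{abstract}

\section{Introduction}
In range searching, a set $P$ of $n$ points is stored so that the points in a query range $q$ can be counted or reported quickly. A partition tree does this in little space by splitting $P$ recursively. A query starts at the root, and descends below a node only if that node has points both inside and outside $q$. The number of nodes it reaches is the \emph{visiting number}.

When the queries come from a fixed distribution, one would like a tree whose \emph{expected} visiting number is small. Fotakis, Kalavas and Psarros~\cite{FKP25} posed this problem for an unknown distribution that is accessible through samples, in the spirit of data-driven algorithm design~\cite{GR17}. Their main theorem on it~\cite[Theorem 3.5; informally, Theorem 1.2]{FKP25} reads as follows, where $D$ is the dual VC dimension of the ranges. From $O(n(D+\log(1/\delta)))$ independent queries, and in time $O(n^3(D+\log(1/\delta)))$, one can compute a partition tree that, with probability at least $1-\delta$, is within a factor $O(\log n)$ of the best one. This paper gives a simpler proof of that theorem. Their separate result on ring separators is not treated here.

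\subsection{Related work}
The proof in~\cite{FKP25} bounds the VC dimension of the events ``$q$ separates $x$ from $y$'' and applies the theorem of Li, Long and Srinivasan~\cite{LLS01}. Treating light and heavy edges separately, it deduces that the sample approximates the stabbing number of every spanning tree. It then computes a minimum spanning tree, and finishes with three conversions between spanning trees, spanning paths and partition trees due to Chazelle and Welzl~\cite{CW89}. The sample drawn in this argument has size $O(n(D\log n+\log(1/\delta)))$, which is more than the theorem states~\cite[Appendix C]{FKP25}. Appendix~\ref{app:star} shows that approximating all spanning trees does require a superlinear sample. Kalavas and Psarros~\cite{KP26} later followed the same route for approximate ball queries in $\mathbb{R}^d$, with $O(nd\log n)$ samples. We know of no other proof.

Several of our ingredients are classical. The balanced tree over a path is from~\cite{CW89}, and our charging argument adapts the one used there for the left-to-right order of the leaves. The nearest-neighbor rule is a standard heuristic for the traveling salesman problem~\cite{RSL77}. Har-Peled and Indyk~\cite{HI00} estimate crossing distances by a Chernoff bound and a union bound over pairs, and they use arrangements of samples of geometrically varying sizes. Dreier and Kuske~\cite{DK26} compute orders of low crossing number by merging elements that a sample does not distinguish. Our leave-one-out step is modeled on the proof of Haussler's packing lemma~\cite{H95}, with entropy in place of variance as in~\cite{HKS94}. Raising the success probability by repetition and validation is also standard~\cite{HKLW91}.

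\subsection{Our results}
The pointset is finite and known in advance, which suggests the following question.
\begin{question}
Can a near-optimal partition tree be learned without VC theory, by comparing it directly with the optimal tree?
\end{question}

The expected visiting number of the optimal tree is the sum, over its nodes, of the probability that the node is visited. We charge our costs to the terms of this sum.

Our first construction walks from each point to the nearest remaining one, where the distance between two points is the number of sampled queries separating them. Each step is paid for by its own node of the optimal tree. The proof needs no VC dimension, no minimum spanning tree and no shortcutting.

\begin{theorem}[Informal version of Theorem~\ref{thm:nn}]
For any query distribution, $O(n\log(n/\delta))$ samples suffice to build, with probability $1-\delta$, a partition tree whose expected visiting number is within $O(\log n)$ of optimal.
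\end{theorem}

This one argument replaces the whole earlier proof, and it gives the stated theorem whenever $\delta\le 1/n$. For larger $\delta$ the stated theorem promises as few as $O(n)$ queries, which the earlier proof does not reach. For this case we let the sampled queries themselves split the pointset. The optimal tree bounds the number of resulting cells, and the chain rule for entropy bounds the cost of a new query in terms of that number.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every $\delta\in(0,1)$, the same guarantee holds with $O(n\log(2/\delta))$ samples and $O(n^3\log(2/\delta))$ time.
\end{theorem}

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:nn} analyzes the nearest-neighbor order, and Section~\ref{sec:cells} analyzes the second construction and concludes with the full theorem.

\section{Preliminaries}\label{sec:prel}
Let $P$ be a set of $n\ge2$ points, and let $\log$ denote the binary logarithm. Only the intersection of a query with $P$ matters, so we regard the query distribution $\cD_Q$ as an arbitrary distribution on subsets of $P$. As in the time bound of~\cite{FKP25}, testing whether a point lies in a query counts as one step.

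A \emph{partition tree} is a rooted tree whose nodes $v$ carry nonempty sets $P_v$. The root carries $P$, the leaves carry single points, and the sets of the children of an internal node $v$ partition $P_v$. A query $q$ \emph{stabs} a set, or a node carrying it, if the set has a point in $q$ and a point outside $q$. A node is \emph{visited} if it is the root or its parent is stabbed. The \emph{visiting number} $\zeta(T,q)$ is the number of visited nodes of $T$. If every internal node has two children, then
\begin{equation}\label{eq:binary}
\zeta(T,q)=1+2\cdot\#\{\text{nodes of $T$ stabbed by $q$}\}<2n.
\end{equation}

Write $Z(T)=\EE_{q\sim\cD_Q}[\zeta(T,q)]$. Throughout, $T^*$ is a partition tree, with arbitrary degrees, that minimizes $Z$, and $p_u$ is the probability that its node $u$ is visited. Thus
\[
\OPT:=Z(T^*)=\sum_{u\in T^*}p_u\ge 1 .
\]

We use three basic facts about Shannon entropy $H$: the chain rule, that conditioning does not increase entropy, and that a variable with at most $n$ values has entropy at most $\log n$. Our only other tool is Bernstein's inequality.

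\begin{theorem}[Bernstein; see {\cite[Chapter 2]{BLM13}}]\label{thm:bernstein}
Let $\bar X$ be the average of $m$ independent copies of a $[0,1]$-valued random variable with mean $\mu$. For every $s>0$,
\[
\Pr\left[|\bar X-\mu|\ge s\right]\le 2\exp\left(-\frac{ms^2}{2\mu+2s/3}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:compare}
Let $\cF$ be a finite family of functions from queries to $[0,1]$. Let $\hat f$ denote the average of $f$ over a sample of $m\ge 10n\ln(2|\cF|/\delta)$ independent queries. With probability at least $1-\delta$, all $f,g\in\cF$ with $\hat f\le\hat g$ satisfy $\EE f\le 3\,\EE g+2/n$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:bernstein} to each $f$ with $s=(\EE f+1/n)/2$. The denominator is at most $5s$, so the failure probability is at most $2e^{-m/(10n)}\le\delta/|\cF|$. If no function fails, then $(\EE f-1/n)/2\le\hat f\le\hat g\le(3\,\EE g+1/n)/2$.
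\end{proof}

\section{Nearest-Neighbor Trees}\label{sec:nn}
In this section we analyze the following construction. Given a sample of queries, let $x_1$ be any point of $P$. For $i=1,\dots,n-1$, let $x_{i+1}$ be a point $y\in P\setminus\{x_1,\dots,x_i\}$ for which the fewest sampled queries stab $\{x_i,y\}$. The \emph{nearest-neighbor tree} is a binary tree of height $\lceil\log n\rceil$ whose leaves are $x_1,\dots,x_n$ from left to right.

\begin{theorem}\label{thm:nn}
Let $\delta\in(0,1)$. The nearest-neighbor tree $T$ of $m=\lceil10n\ln(n^2/\delta)\rceil$ independent queries can be built in $O(n^2m)$ time. With probability at least $1-\delta$, it satisfies $Z(T)\le 6\lceil\log n\rceil\cdot\OPT$.
\end{theorem}
\begin{proof}
The time is dominated by testing every pair of points against every sampled query. Let $d(x,y)$ be the probability that a random query stabs $\{x,y\}$. Apply Corollary~\ref{cor:compare} to the indicators of these $\binom n2$ events, and assume that its conclusion holds.

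For $i<n$, let $u_i$ be the highest node of $T^*$ whose last point, in the order $x_1,\dots,x_n$, is $x_i$. It exists because $\{x_i\}$ is a leaf. The nodes $u_i$ are distinct, and none is the root, whose last point is $x_n$. The parent of $u_i$ contains $x_i$ and some later point $y$. Any query that stabs $\{x_i,y\}$ therefore visits $u_i$. Since $y$ was still available when $x_{i+1}$ was chosen,
\[
d(x_i,x_{i+1})\le 3\,d(x_i,y)+2/n\le 3p_{u_i}+2/n .
\]
Summing over $i$, a random query stabs at most $3(\OPT-1)+2$ of the pairs $\{x_i,x_{i+1}\}$ in expectation.

Every node of $T$ carries an interval of the order, so a stabbed node contains a stabbed pair $\{x_i,x_{i+1}\}$. Each pair lies in at most $\lceil\log n\rceil$ nodes. By~\eqref{eq:binary}, $Z(T)\le 1+2\lceil\log n\rceil(3\,\OPT-1)\le 6\lceil\log n\rceil\cdot\OPT$.
\end{proof}

\section{Cell Trees}\label{sec:cells}
In this section we remove the factor $\log n$ from the sample size, which matters only when $\delta>1/n$. A list of queries partitions $P$ into \emph{cells}: two points share a cell if they belong to exactly the same queries of the list. Let $\nu_t$ be the expected number of cells of $t$ independent queries. From now on, $t$ ranges over the powers of two $1,2,4,\dots$

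\begin{lemma}\label{lem:cells}
$\sum_t \nu_t/t\le 2e\cdot\OPT$.
\end{lemma}
\begin{proof}
Fix $t$. On each root-to-leaf path of $T^*$, select the first node that is stabbed with probability at most $1/t$. Leaves are never stabbed, so the selected nodes partition $P$. Each selected node $u$ has $p_u\ge1/t$. If $J$ of the $t$ queries stab $u$, then $P_u$ meets at most $2^J$ cells, and $\EE[2^J]\le(1+1/t)^t\le e$ by independence. Hence $\nu_t\le e\cdot\#\{u: p_u\ge 1/t\}$, and
\[
\sum_t\frac{\nu_t}{t}\le e\sum_{u\in T^*}\ \sum_{t:\,1/t\le p_u}\frac1t\le 2e\sum_{u\in T^*}p_u. \qedhere
\]
\end{proof}

\begin{definition}
Let $\tau$ be the power of two with $n\le\tau<2n$, and let $q_1,\dots,q_{\tau-1}$ be queries. For $t\le\tau$, let $\cA_t$ be the partition of $P$ into the cells of $q_1,\dots,q_{t-1}$, so that $\cA_1=\{P\}$. Let $\cA_{2\tau}$ be the partition into single points.

The \emph{cell tree} is grown from the root $P$ as follows. For $t=1,2,4,\dots,\tau$, expand each leaf $C\in\cA_t$ into a binary tree $T_C$ of height $\lceil\log k\rceil$ whose leaves are the $k$ members of $\cA_{2t}$ inside $C$. The internal nodes of these trees form \emph{layer $t$}.
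\end{definition}

If $k=1$, then $C$ stays a leaf in that round. Every internal node of the cell tree thus has two children and lies in exactly one layer. Refining a partition by one query takes $O(n)$ time, so the tree can be built in $O(n^2)$ time.

\begin{lemma}\label{lem:tree}
The cell tree $T$ of $\tau-1$ independent queries satisfies $\EE[Z(T)]\le 100\log n\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $q_0$ be one more independent query, and let $S_t$ be the number of nodes of layer $t$ that it stabs. Fix $t\le\tau$. Call the nonempty sets $B\cap q_0$ and $B\setminus q_0$, for $B\in\cA_{2t}$, the \emph{atoms}, and let $N_t\le n$ be their number. For $t<\tau$ the atoms are the cells of $q_0,\dots,q_{2t-1}$, so $\EE[N_t]=\nu_{2t}$. For $t=\tau$ they are the single points, so $N_\tau=n\le\tau$.

For now, hold all queries fixed. Pick an atom uniformly at random, and for $0\le j<t$ let $Y_j$ indicate whether it lies in $q_j$. Put
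\[
h_j=H\big(Y_j\mid (Y_i)_{0\le i<t,\ i\ne j}\big).
\]

We claim that $S_t\le4N_th_0$. Consider a cell $C\in\cA_t$ with $a$ atoms on one side of $q_0$ and $b\ge a$ atoms on the other. If $a=0$, no node of $T_C$ is stabbed, so let $a\ge1$. A stabbed node contains an atom from each side, so at most $\min(2^\ell,a)$ nodes at depth $\ell$ of $T_C$ are stabbed. Also, $T_C$ has at most $a+b$ leaves, so its internal nodes have $2^\ell<a+b$. Separating the depths with $2^\ell\le a$ from the others, the number of stabbed nodes of $T_C$ is at most
\[
2a+a\Big(1+\log\frac{a+b}{a}\Big)\le 4a\log\frac{a+b}{a}\le 4(a+b)\,H(Y_0\mid\text{the atom lies in }C).
\]
The atom lies in $C$ with probability $(a+b)/N_t$, and knowing its cell in $\cA_t$ is the same as knowing $Y_1,\dots,Y_{t-1}$. Summing over $C$ proves the claim.

Next, dropping conditions and applying the chain rule gives
\[
\sum_{j=0}^{t-1}h_j\le\sum_{j=0}^{t-1}H(Y_j\mid Y_0,\dots,Y_{j-1})=H(Y_0,\dots,Y_{t-1})\le\log n .
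\]
Now let the queries be random. Permuting $q_0,\dots,q_{t-1}$ preserves the joint distribution of the queries and the set of atoms, and it permutes the $h_j$. So $\EE[N_th_j]$ is the same for all $j$, and
\[
\EE[S_t]\le 4\,\EE[N_th_0]=\frac4t\,\EE\Big[N_t\sum_{j=0}^{t-1}h_j\Big]\le 4\log n\cdot\frac{\EE[N_t]}{t}.
\]
By Lemma~\ref{lem:cells}, $\sum_{t\le\tau}\EE[N_t]/t\le 1+\sum_{t<\tau}\nu_{2t}/t\le 1+4e\cdot\OPT$. Hence, by~\eqref{eq:binary},
\[
\EE[Z(T)]\le 1+8\log n\cdot(1+4e\cdot\OPT)\le100\log n\cdot\OPT. \qedhere
\]
\end{proof}

The full theorem follows by repetition and validation.

\begin{theorem}\label{thm:main}
Let $P$ be a set of $n\ge2$ points, let $\cD_Q$ be any query distribution, and let $\delta\in(0,1)$. Given $O(n\log(2/\delta))$ independent queries from $\cD_Q$, a deterministic algorithm computes in $O(n^3\log(2/\delta))$ time a partition tree $\tilde T$ such that, with probability at least $1-\delta$,
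\[
\EE_{q\sim\cD_Q}[\zeta(\tilde T,q)]\in O\Big(\log n\cdot\min_T\EE_{q\sim\cD_Q}[\zeta(T,q)]\Big).
\]
The minimum is over all partition trees on $P$, and all implied constants are absolute.
\end{theorem}
\begin{proof}
If $\delta\le1/n$, then $\ln(n^2/\delta)\le3\ln(1/\delta)$, and Theorem~\ref{thm:nn} applies.

Otherwise, build $r=\lceil\log(2/\delta)\rceil\le\log n+2$ cell trees $T_1,\dots,T_r$ from independent samples. By Lemma~\ref{lem:tree} and Markov's inequality, some $T_i$ has $Z(T_i)\le200\log n\cdot\OPT$, except with probability at most $2^{-r}\le\delta/2$. Draw $\lceil10n\ln(4r/\delta)\rceil$ new queries, and let $\tilde T$ be the tree with the smallest average visiting number on them. Condition on the trees and apply Corollary~\ref{cor:compare} to the functions $\zeta(T_i,\cdot)/(2n)$. Except with probability at most $\delta/2$, this gives $Z(\tilde T)\le3\min_iZ(T_i)+4$.

We used $O(nr)$ queries in all. A visiting number can be computed bottom-up in $O(n)$ time, so the total time is $O(n^2r^2)\subseteq O(n^3r)$.
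\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem 3.5]{FKP25}. If the dual VC dimension $D$ is at least $1$, then $\log(2/\delta)\le D+\log(1/\delta)$, which gives both the sample bound and the time bound. If $D=0$, then no range stabs $P$, and every tree is optimal.

\appendix
\section{Spanning Trees and Linear Samples}\label{app:star}
The example below is not used in our proofs. It shows that the extra logarithm in the earlier argument cannot simply be dropped. Lemma~3.4 of~\cite{FKP25} asserts that $O(n(D+\log(1/\delta)))$ queries estimate the expected number of stabbed edges of every spanning tree, up to a constant factor and an additive constant. Its proof establishes this with $D\log n$ in place of $D$. With the smaller sample, the assertion fails already for $D=1$ and $\delta=1/2$.

Fix a constant $c>0$, let $n$ be large, and put $k=\lceil4cn/\ln n\rceil$. Let each query contain exactly one point of $P$, chosen uniformly among $k$ fixed points. Then $D=1$. Consider a sample of at most $cn\le\frac12k\ln k$ queries. By the coupon collector bound, with probability tending to $1$ it misses one of the $k$ points, say $x$. Every sampled query then stabs exactly one edge of the star centered at $x$. A random query, however, stabs at least $(n-1)/k=\Omega(\log n)$ edges of this star in expectation.

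\end{document}
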